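# A Short Proof of the Dichotomy Theorem for Neurons with Binary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt classified the consistency problems for a neuron with weights in $\{0,1\}$ by two parameters of the example set: heaviness, the largest number of ones in an example, and coincidence, the largest number of ones shared by two examples. Coincidence 1 and heaviness 4 suffice for NP-completeness, while coincidence 0 or heaviness at most 3 permits a solution in linear time.

We give a simpler proof of this theorem. Hardness follows from one direct reduction from 3SAT, which needs no intermediate problem, no variable gadget and no calculation with weights. The algorithms for heaviness 3 are read off from a single formula. The companion theorems on bounded thresholds and maximum consistency take only a few more lines.

> It is futile to do with more what can be done with fewer.
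>
> —WILLIAM OF OCKHAM, *Summa Logicae*

## 1 Introduction

An algorithm that trains a neuron without error must in particular decide whether suitable weights exist. This decision is known as the consistency problem. Linear programming solves it when the weights are real numbers. For weights in $\{0,1\}$, Pitt and Valiant [5] showed it to be NP-complete.

Schmitt [6] asked how sparse the examples can be, and how little they can overlap, before this hardness disappears. His main theorem gives the exact answer. It reappears in his later article [7], and we know of no proof other than his.¹

Most of the work in [6] lies in the hardness proof. It starts from POSITIVE 1-IN-3SAT and first shows that this problem stays NP-complete when two clauses share at most one variable. A second reduction then uses four inputs per variable and nine kinds of examples. A system of inequalities shows that certain weights are complementary, and this allows "exactly one of three" to be expressed by two threshold conditions.

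We observe that neither exact counting nor complementary weights are needed. It is enough to select at least one literal in each clause and never two contradictory ones. Moreover, if each *occurrence* of a literal has its own input, the clauses are disjoint from the start, so small coincidence costs nothing. Four kinds of examples remain, and their effect can be checked in a few sentences. On the algorithmic side, we replace the separate procedures for different thresholds and example sizes by one formula. For heaviness 3, the length of a positive clause and the length of a negative clause add up to at most 4, which makes the formula easy to solve.

The ingredients have precedents. Selecting non-contradictory occurrences is the idea of Karp's reduction from satisfiability to CLIQUE [4]. Two auxiliary inputs that control the threshold already occur in [6], and we keep two of the three examples used there for this purpose. Our formula is the folklore encoding of cardinality constraints by subsets. The methods that solve it, 2-SAT for threshold 2 and an extreme assignment otherwise, are Schmitt's. Thus the reduction is our main contribution, and the algorithmic part condenses his argument. The use of VERTEX COVER for maximum consistency is taken from [6], which follows Höffgen and Simon [3].

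Section 2 fixes notation and states the theorems. Section 3 contains the reductions and Section 4 the algorithms. Section 5 closes with two remarks.

¹ Our comparisons refer to the text of [6]. Of [7] we have consulted only the abstract.

## 2 Definitions and Main Results

### 2.1 Neurons

We identify a vector in $\{0,1\}^n$, $n\ge1$, with the set of positions of its ones. A *neuron with binary weights* is then a pair $(W,t)$, where $W\subseteq\{1,\dots,n\}$ is the set of inputs of weight 1 and $t\in\{0,\dots,n\}$ is the threshold. It *accepts* a set $X$ if

$$|W\cap X|\ge t,$$

and *rejects* $X$ otherwise. We write $\mathcal B$ for the class of these neurons and $\mathcal B^{t\le k}$ for those with threshold at most $k$.

### 2.2 Examples

An *example set* $S$ consists of pairs $(X,y)$ with $X\subseteq\{1,\dots,n\}$ and $y\in\{0,1\}$. We call $X$ *positive* if $(X,1)\in S$ and *negative* if $(X,0)\in S$. A set may be both. The *coincidence* and the *heaviness* of $S$ are

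$$\begin{aligned}
\zeta(S)&=\max\{|X\cap X'| : (X,y),(X',y')\in S,\ (X,y)\ne(X',y')\},\\
\eta(S)&=\max\{|X| : (X,y)\in S\},
\end{aligned}$$

where $\max\emptyset=0$.

### 2.3 Consistency Problems

A neuron *errs* on $(X,1)$ if it rejects $X$, and on $(X,0)$ if it accepts $X$. It is *consistent* with $S$ if it errs on no example of $S$. For a class $\mathcal F$ of neurons, $\mathcal F$-CONSISTENCY asks whether some member of $\mathcal F$ is consistent with a given $S$. MAXIMUM $\mathcal F$-CONSISTENCY asks whether some member is correct on at least a given number of examples. The qualifiers WITH COINCIDENCE $C$ and WITH HEAVINESS $H$ restrict the instances to $\zeta(S)\le C$ and $\eta(S)\le H$. All these problems are in NP, since a neuron can be guessed and checked.

As in [6], linear time refers to a random access machine with uniform cost. One pass converts the given bit vectors into lists of elements. After that, our algorithms take $O\big(n+|S|+\sum_{(X,y)\in S}|X|\big)$ steps.

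### 2.4 Main Results: Schmitt's Dichotomy Theorems

The main theorem of [6] is the following.

**Theorem 1.** $\mathcal B$-CONSISTENCY WITH COINCIDENCE $C$ AND HEAVINESS $H$ *is NP-complete for all $C\ge1$ and $H\ge4$. For example sets of coincidence $0$, and for example sets of heaviness at most $3$,* $\mathcal B$-CONSISTENCY *can be decided in linear time.*

Its proof also yields the version for bounded thresholds.

**Theorem 2.** *Theorem 1 remains true for each class $\mathcal B^{t\le k}$ with $k\ge2$. For $\mathcal B^{t\le1}$, consistency can be decided in linear time on all example sets.*

For completeness we include the other two dichotomies of [6], merged into one statement.

**Theorem 3.** *Let $\mathcal F$ be $\mathcal B$ or $\mathcal B^{t\le k}$ with $k\ge1$. Then* MAXIMUM $\mathcal F$-CONSISTENCY WITH COINCIDENCE $C$ AND HEAVINESS $H$ *is NP-complete for all $C\ge1$ and $H\ge2$. For coincidence $0$, and for heaviness at most $1$,* MAXIMUM $\mathcal F$-CONSISTENCY *can be decided in linear time. For $\mathcal B^{t\le0}$, linear time suffices on all example sets.*

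Theorems 1 and 2 follow from Theorems 4, 6 and 7 below. Theorem 3 follows from Theorems 5 and 7. Only three classical facts are used without proof.

- 3SAT, the satisfiability problem for clauses of at most three literals, is NP-complete [4].
- 2-SAT, the satisfiability problem for clauses of at most two literals, is solvable in linear time [1, 2].
- VERTEX COVER, which asks whether some set of at most $K$ vertices meets all edges of a graph, is NP-complete [4]. We need this only for Theorem 3.

## 3 NP-Complete Consistency Problems

Raising $C$ or $H$ only adds instances, so it suffices to treat the smallest values.

**Theorem 4.** *For $\mathcal B$, and for $\mathcal B^{t\le k}$ with $k\ge2$, the consistency problem with coincidence $1$ and heaviness $4$ is NP-complete.*

*Proof.* Take an instance of 3SAT and discard every clause that contains both a variable and its negation. The inputs of the neuron are the occurrences of literals in the clauses, together with two further inputs $a$ and $b$. Let $O_j$ be the set of occurrences in the $j$th clause, so that the sets $O_j$ are pairwise disjoint. Two occurrences *clash* if one literal is the negation of the other. The examples, computable in polynomial time, are

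$$\begin{array}{lll}
\text{positive:}\quad & \{a,b\},\quad & \{a\}\cup O_j\ \text{ for each } j;\\[2pt]
\text{negative:} & \{a\}, & \{p,q\}\ \text{ for each clashing pair } p,q.
\end{array}$$

Each set has at most four elements. Two positive sets share only $a$. A negative set is either a singleton or a clashing pair, and a clashing pair lies in no other example because its members come from different clauses. Hence the coincidence is at most 1.

Given a satisfying assignment, let $W$ consist of $a$, $b$ and all occurrences of true literals. Then $W$ has at least two elements in each positive set and at most one in each negative set. So $(W,2)$ is consistent.

Conversely, let $(W,t)$ be consistent. It rejects $\{a\}$ and accepts $\{a\}\cup O_j$, so $W$ meets every $O_j$. It accepts $\{a,b\}$, so $t\le2$. Therefore $W$ contains no clashing pair, as that pair would be accepted. The literals with an occurrence in $W$ can thus all be made true, and this satisfies every clause. $\square$

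This proves the hardness statements of Theorems 1 and 2. The next reduction concerns Theorem 3 only.

**Theorem 5.** *For $\mathcal B$, and for $\mathcal B^{t\le k}$ with $k\ge1$, the maximum consistency problem with coincidence $1$ and heaviness $2$ is NP-complete.*

*Proof.* Let $(V,E),K$ be an instance of VERTEX COVER, where we may assume $K<|V|$. The inputs are the vertices and a set $Z$ of $K+1$ new elements. The singletons in $V$ are negative. The edges and the singletons in $Z$ are positive. These are distinct sets of at most two elements, so the coincidence is at most 1. We ask for a neuron with at most $K$ errors.

If $U$ is a vertex cover, then $(U\cup Z,1)$ makes exactly $|U|$ errors. Conversely, let $(W,t)$ make at most $K$ errors. Threshold 0 would err on all singletons in $V$, and a threshold above 1 on all singletons in $Z$, so $t=1$. There is then one error for each vertex in $W$ and one for each edge disjoint from $W$. These vertices, together with one end of each such edge, form a cover of size at most $K$. $\square$

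## 4 Consistency Problems Solvable in Linear Time

For an example set $S$ and a threshold $t$, let $\Phi_t$ be the conjunction of the *negative* and *positive clauses*

$$\begin{array}{ll}
\bigvee_{i\in T}\neg w_i\quad & \text{for } X \text{ negative},\ T\subseteq X,\ |T|=t,\\[4pt]
\bigvee_{i\in T} w_i & \text{for } X \text{ positive},\ T\subseteq X,\ |T|=\max\{0,\,|X|-t+1\}.
\end{array}$$

Here $w_i$ stands for $i\in W$, and an empty clause is false. The negative clauses for $X$ say that $W$ contains fewer than $t$ elements of $X$. The positive clauses say that $W$ misses at most $|X|-t$ elements of $X$. Hence $(W,t)$ is consistent with $S$ if and only if $W$ satisfies $\Phi_t$.

**Theorem 6.** *For $\mathcal B$ and every $\mathcal B^{t\le k}$, consistency with heaviness $3$ can be decided in linear time. For $\mathcal B^{t\le1}$ no bound on the heaviness is needed.*

*Proof.* Let $\eta(S)\le3$. All thresholds $t\ge4$ reject every example, so it suffices to test $\Phi_t$ for the permitted thresholds $t\le4$. Each example contributes at most three clauses. Negative clauses have $t$ literals and positive clauses at most $4-t$. Thus $\Phi_2$ is an instance of 2-SAT.

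For $t\ne2$, all clauses of one sign have at most one literal. Make the literals in these clauses true, as every satisfying assignment must. The remaining variables occur only with the other sign, so give them the value that makes those occurrences true. If $\Phi_t$ is satisfiable, this assignment satisfies it, and one evaluation decides the matter.

For $t\le1$ this last step works for any heaviness, because $\Phi_t$ has linear size and its negative clauses have at most one literal. $\square$

It remains to treat coincidence 0. The following statement does so for consistency and maximum consistency at once.

**Theorem 7.** *Let $\zeta(S)=0$ or $\eta(S)\le1$, and let $P$ be the union of the positive sets. Then one of the neurons $(P,0)$ and $(P,1)$ makes the least number of errors on $S$ among all neurons in $\mathcal B$.*

*Proof.* All neurons of threshold 0 behave like $(P,0)$. A neuron of threshold at least 1 must err once if $\emptyset$ is positive, and once for each nonempty set that is both positive and negative. Under either hypothesis, different sets occurring in $S$ are disjoint. Among these sets, $(P,1)$ therefore accepts exactly the nonempty positive ones, so it makes no further errors. $\square$

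Counting the errors of these two neurons takes linear time. This decides both problems for $\mathcal B$ and for $\mathcal B^{t\le k}$ with $k\ge1$. For $\mathcal B^{t\le0}$ and arbitrary $S$, every neuron accepts everything, so one simply counts the positive examples. Theorems 1, 2 and 3 are now proved.

## 5 Concluding Remarks

The two halves of the proof show why the boundary lies between heaviness 3 and 4. For heaviness $H$, the lengths of a positive and a negative clause of $\Phi_t$ add up to at most $H+1$. If this sum is at most 4, then either both lengths are 2 or one is at most 1. A sum of 5 allows positive clauses of length 3 together with negative clauses of length 2. These are the two conditions used in Theorem 4: select an occurrence in each clause, and avoid each clashing pair.

Our proof shares with [6] its reliance on a linear-time algorithm for 2-SAT. When examples are given as lists, this is inherent in the problem. Apply the construction of Theorem 4 to clauses of at most two literals, with one input per literal instead of one per occurrence. The coincidence may grow, but the correctness proof is unchanged. The result is a linear-time reduction from 2-SAT to consistency with heaviness 3.
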